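# The Limits of Localisation in Spectral Embedding: Optimal Weights at Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Adjacency Spectral Embedding (LASE) reweights the nodes of a network so that a low-dimensional embedding becomes accurate on a small region, at the cost of a smaller effective sample. We determine how far this trade-off can be improved by any choice of weights. For smooth, non-degenerate kernels on a $d$-dimensional latent space, we prove that every weight function bounded by $M$ is matched, simultaneously at all ranks up to a fixed limit, by the indicator of one axis-parallel box. The cost rises by a factor $\log^{d-1}M$, and this factor is optimal. The least rank-$r$ truncation error is $M^{-2\kappa}$ up to logarithms, where $\kappa=\kappa(r,d)$ solves a lattice point problem. The least weighted reconstruction error on $n$ nodes is $n^{-2\kappa/(4\kappa+1)}$ up to logarithms, even for weights chosen with knowledge of all latent positions. Both errors are determined up to constants at $r=d+1$, and at every rank when $d=2$. Round windows are optimal at $r=d+1$, but lose a polynomial factor at many other ranks, even for isotropic kernels.

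**Keywords:** spectral embedding, latent position model, lower bounds, kernel eigenvalues, sublevel sets

## 1 Introduction

Spectral embedding represents the nodes of a network by a few leading eigenvectors of its adjacency matrix. Under a latent position model, it estimates a projection of a curved, low-dimensional set lying in an infinite-dimensional feature space. No low-dimensional subspace fits the whole set, although a small piece of it may be fitted very well.

Sansford, Whiteley and Rubin-Delanchy (2026), hereafter SWR, turn this observation into Local Adjacency Spectral Embedding (LASE), in which a weight function $w$ selects the piece. Their bound on the statistical error grows with $w^*=\sup w$. Their bound on the truncation error improves as $w$ concentrates around a point at the same rate in all directions. Their experiments favour smooth weights over subgraphs, and they propose optimising the weights as future work.

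How much could such an optimisation achieve? A weight function may have several modes, mix several scales, or follow a curved or singular algebraic set on which some polynomial features nearly vanish. Each device can suppress eigenvalues that a round window leaves intact. A Taylor expansion evaluates a given candidate, but does not rule out the others.

In this paper we rule them out. Up to a logarithmic factor in cost, no weight function does better than a subgraph selected by a box. The best box is often far from a cube, and its shape depends on the embedding dimension through a lattice point problem.

**Outline and contributions.** Section 2 discusses related work, and Section 3 recalls LASE and its known guarantees. Section 4 contains the results. Theorem 1 compares an arbitrary weight function with a box. Theorem 2 gives the optimal truncation error at each rank, and Theorem 3 the optimal finite-sample reconstruction error. Section 5 discusses what remains open. The proofs are in the appendices.

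**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $|a|=\sum_i a_i$ for $a\in[0,\infty)^d$, $x^\alpha=\prod_i x_i^{\alpha_i}$ and $\mathbf 1=(1,\dots,1)$. For a scalar $v$, we put $v^a=(v^{a_1},\dots,v^{a_d})$. The real polynomials of degree at most $D$ form a space $\mathcal P_D$, in which we take the monomials to be orthonormal. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the model and on the fixed integers $r$ and $D$.

## 2 Related Work

**Spectral embedding under latent position models.** Tang, Sussman and Priebe (2013) proved that adjacency spectral embedding estimates a truncated Mercer feature map. SWR extended this to weighted embeddings and introduced the trade-off studied here. They do not bound what the best weights can achieve.

**Kernel matrices in the flat limit.** When a fixed configuration shrinks isotropically, the eigenvalues of a smooth kernel fall into groups indexed by polynomial degree (Schaback, 2005; Wathen and Zhu, 2015; Barthelmé and Usevich, 2021). Our Lemma 5 is a routine anisotropic version of this fact. Our lower bounds allow the shape to change arbitrarily as it shrinks.

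**Polynomial inequalities on measurable sets.** Consider the restriction of $\mathcal P_D$ to a set of given volume. The Remez inequality of Brudnyi and Ganzburg (1973) controls its smallest singular value. The nonconcentration inequalities of Gressman (2019) control determinants, and our Lemma 4 uses the same Chebyshev argument as his Lemma 1. We need each intermediate singular value separately. In the plane, sublevel set estimates are stable under perturbation (Karpushkin, 1998), which we use to remove a logarithm. Such stability fails in three or more real variables (Varchenko, 1976).

**Singularities and lattice points.** By the formula of Howald (2001), our $1/\kappa$ is the least log canonical threshold of a monomial ideal of colength $r$. De Fernex, Ein and Mustață (2004) compare colength with this threshold by degenerating to monomial ideals, using the semicontinuity theorem of Demailly and Kollár (2001). Mustață (2002) proved that theorem by counting dimensions of jet schemes, and our Lemma 2 adapts his method. The additional work here is to obtain a real volume bound that is uniform, holds at all ranks at once, and has the optimal logarithm. Related lattice point problems, with the product of the parameters fixed instead of their sum, appear in Antunes and Freitas (2013) and Larson (2019).

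## 3 Theoretical properties of Local Adjacency Spectral Embedding

This section collects the material we need from SWR.

**Definition 1 (Latent position model).** Let $\mu$ be a probability measure with compact support $\mathcal Z\subset\mathbb R^d$, and let $f:\mathcal Z^2\to[0,1]$ be a continuous positive semi-definite kernel. Draw $Z_1,\dots,Z_n$ independently from $\mu$ and put $P_{ij}=f(Z_i,Z_j)$. The adjacency matrix $\mathbf A$ is symmetric with zero diagonal. Given the $Z_i$, its entries $A_{ij}$ with $i<j$ are independent Bernoulli$(P_{ij})$ variables.

Given weights $w_i\ge0$, LASE discards the nodes of weight zero and computes the top $r$ eigenpairs $(\mathbf U,\mathbf\Lambda)$ of $\mathbf W^{1/2}\mathbf A\mathbf W^{1/2}$, where $\mathbf W=\mathrm{diag}(w_i)$. It returns the rows $\hat X_i$ of $\mathbf W^{-1/2}\mathbf U\mathbf\Lambda^{1/2}$. We replace any negative entries of $\mathbf\Lambda$ by zero.

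Let $\phi:\mathcal Z\to\ell_2$ be the Mercer feature map, so that $f(x,y)=\langle\phi(x),\phi(y)\rangle$. A *weight function* is a bounded measurable $w\ge0$ for which $\mu_w=w\mu$ is a probability measure. Let $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$ be the eigenvalues of $\int\phi\phi^\top d\mu_w$. The truncation error of LASE is

$$T_r(w)=\sum_{j>r}\lambda_j(w)=\min_{\dim E\le r}\int \mathrm{dist}(\phi(x),E)^2\,\mu_w(dx),\tag{1}$$

where $E$ ranges over linear subspaces of $\ell_2$ (SWR, Theorem 1).

For $w_i=w(Z_i)$, the statistical error bound in Theorem 2 of SWR is proportional to $(w^*)^3(\lambda_r-\lambda_{r+1})^{-2}$. Their Theorem 3 gives $T_{d+1}(w)=o(\epsilon)$ when $\mu_w$ concentrates with second moment matrix $\epsilon\mathbf\Sigma$. For their Gaussian window, this reads $T_{d+1}(w)=o((w^*)^{-2/d})$.

The *window* of a set $S$ is $w_S=\mathbb 1_S/\mu(S)$, for which LASE is the spectral embedding of an induced subgraph. SWR take $w$ continuous and positive in their theory. By (1), replacing a box window by a continuous bump plus a sufficiently small constant affects our upper bounds only by constants.

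## 4 Optimal weights for LASE

### 4.1 Optimality of box windows

**A1.** The measure $\mu$ has a bounded Lebesgue density, which is bounded below on a neighbourhood of $[-1,1]^d\subset\operatorname{int}\mathcal Z$.

**A2.** The kernel $f$ is infinitely differentiable on a neighbourhood of $[-1,1]^d\times[-1,1]^d$.

The cube is only a normalisation: any small cube around the point of interest can be mapped onto it. A lower bound also needs some non-degeneracy, since a kernel of rank $r$ has no truncation error.

**A3.** There is a continuous $g>0$ on $\mathcal Z$ such that, for every polynomial $p$, some $v_p\in\ell_2$ satisfies $\langle v_p,\phi(\cdot)\rangle=gp$.

Assumption A3 says that $gp$ belongs to the reproducing kernel Hilbert space of $f$. It holds whenever $f(x,y)=F(x-y)$ for a non-zero, non-negative, continuous, integrable, positive definite $F$ on $\mathbb R^d$. Indeed, $\hat F$ is then bounded below near $0$. Let $\hat g$ be a smooth, even, non-negative bump supported close enough to $0$. Then $g>0$ on $\mathcal Z$ and $\int|\widehat{gp}|^2/\hat F<\infty$, which is the criterion for membership (Wendland, 2005, Theorem 10.12).

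A *box* is a set $Q_h=\prod_i[-h_i,h_i]$ with $h\in(0,1]^d$. In our lower bounds the cost of a weight function is $\int w^2d\mu$, the factor by which it reduces the effective sample size. Since $\int w^2d\mu\le w^*$, these bounds also cover all weights with $w^*\le M$.

**Theorem 1.** *Assume A1–A3 and fix $D\ge1$.*

*1) For every $M\ge2$ and every weight function with $\int w^2d\mu\le M$, there is a box $Q$ such that*

$$w_Q^*\lesssim M\log^{d-1}M\qquad\text{and}\qquad T_r(w_Q)\lesssim\lambda_{r+1}(w)\quad\text{for all }r=1,\dots,D.$$

*2) If $d\ge2$ and $D$ is large enough in terms of $d$, then $\log^{d-1}M$ cannot be replaced by $o(\log^{d-1}M)$.*

No assumption is made on the shape or location of $w$. The proof, in Appendix B, shows that a failure of part 1) would occur along an analytic one-parameter family. Along such a family, volume exponents become dimensions of algebraic sets. These dimensions cannot decrease when polynomials are replaced by their initial monomials, and monomial constraints describe boxes.

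### 4.2 Bounding the truncation error over all weights

Let $b_1(h)\ge b_2(h)\ge\cdots$ list the numbers $h^\alpha$, $\alpha\in\mathbb N^d$, with multiplicity. Lemma 5 shows that $T_r(w_{Q_h})\asymp b_{r+1}(h)^2$. To optimise the box, put

$$N(a,x)=\#\{\alpha\in\mathbb N^d:a\cdot\alpha<x\},\qquad \kappa(r,d)=\max\{x:N(a,x)\le r\text{ for some }a\ge0,\ |a|=1\}.$$

Thus $\kappa$ is the largest possible value of the $(r+1)$-th smallest $a\cdot\alpha$. The maximum is attained by compactness, and for $0<v\le1$,

$$\min\{b_{r+1}(h):h_1\cdots h_d=v\}=v^{\kappa}.\tag{2}$$

We call $r_k=\binom{d+k-1}{d}=\dim\mathcal P_{k-1}$, for $k\ge1$, a *complete rank*. In particular, $r_2=d+1$.

**Proposition 1.**

*1) If $r\le d+1$, then $\kappa(r,d)=2/(2d-r+1)$.*

*2) At complete ranks, $\kappa(r_k,d)=k/d$.*

*3) If $r=\binom k2+q$ with $k\ge2$ and $0\le q<k$, then*

$$\kappa(r,2)=\max\Big\{\frac{k-1}2,\ \frac{kq}{2q+1}\Big\}.$$

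When $d=2$, we call the ranks $2j(j+1)=4,12,24,\dots$ *exceptional*. Set $\beta=0$ if $r$ is complete, or if $d=2$ and $r$ is not exceptional. Otherwise set $\beta=d-1$.

**Theorem 2.** *Assume A1–A3, fix $r\ge1$, and let $\kappa=\kappa(r,d)$. For all large $M$:*

*1) Every weight function with $\int w^2d\mu\le M$ satisfies*

$$T_r(w)\ge\lambda_{r+1}(w)\gtrsim(M\log^\beta M)^{-2\kappa}.$$

*2) Some box window with $w^*\le M$ has $T_r(w)\lesssim M^{-2\kappa}$.*

*3) If $d=2$ and $r$ is exceptional, some window with $w^*\le M$ has $T_r(w)\lesssim(M\log M)^{-2\kappa}$.*

The bounds match up to constants at all complete ranks, and at every rank when $d\le2$. At $r=d+1$, the optimal truncation error has exact order $M^{-4/d}$.

For $r_k\le r<r_{k+1}$, a cube gives $T_r\asymp M^{-2k/d}$. A ball or an isotropic Gaussian does no better, because it dominates a constant multiple of a cube window of comparable cost. Round windows are therefore polynomially suboptimal whenever $\kappa>k/d$. This happens for all $2\le r\le d$, and for asymptotically half of all ranks in the plane. The proofs are in Appendix C.

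### 4.3 Bounding the reconstruction error over all weights

We now turn to the output of the algorithm. Call random weights $w_1,\dots,w_n\ge0$, not all zero, *admissible* if they are conditionally independent of $\mathbf A$ given $Z_1,\dots,Z_n$. An oracle that sees every latent position may choose them. With $\pi_i=w_i/\sum_jw_j$, define

$$L^2=\sum_{i,j}\pi_i\pi_j\big(\langle\hat X_i,\hat X_j\rangle-P_{ij}\big)^2.$$

This is the objective that LASE minimises (SWR, Lemma 1), evaluated against $\mathbf P$ in place of $\mathbf A$. The next assumption keeps the Bernoulli noise from vanishing.

**A4.** For some $\delta>0$, we have $\delta\le f\le1-\delta$.

**Theorem 3.** *Assume A1–A4 and fix $r\ge1$. For all large $n$,*

$$(n\log^\beta n)^{-\frac{2\kappa}{4\kappa+1}}\ \lesssim\ \inf\ \mathbb E[L^2]^{1/2}\ \lesssim\ n^{-\frac{2\kappa}{4\kappa+1}},$$

*where the infimum is over admissible weights. A box subgraph attains the upper bound. If $d=2$ and $r$ is exceptional, another subgraph attains the lower bound.*

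In particular, the best rate at $r=d+1$ is exactly $n^{-4/(d+8)}$. The lower bound needs no eigengap at $r$. The proof is in Appendix D.

### 4.4 Gaussian toy example

Let $\mu$ be uniform on $[-2,2]^2$ and let $f(x,y)=\frac12e^{-\|x-y\|^2}$. Then A1–A4 hold. The table gives the exponent of $1/M$ in the truncation error.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| square window | 1 | 1 | 2 | 2 | 2 | 3 | 3 | 3 | 3 | 4 |
| best weights | 1 | 4/3 | 2 | 2 | 12/5 | 3 | 3 | 16/5 | 24/7 | 4 |

At $r=2$ the optimal rectangle has sides of order $M^{-1/3}$ and $M^{-2/3}$. At $r=5$ they are of order $M^{-2/5}$ and $M^{-3/5}$. At $r=4$ every rectangle has error at least of order $M^{-2}$, whereas a region bounded by hyperbolas attains $(M\log M)^{-2}$.

### 4.5 Weight selection

At $r=d+1$, smoothing or optimising the weights can improve on a cubic subgraph only by a constant factor. At any rank, a search over $d$ side lengths finds the optimal exponent. Moreover, if $\kappa(r,d)>\kappa(r-1,d)$, every weight function attaining the optimal exponent at rank $r$ has an eigengap there. Applying Theorem 2 at rank $r-1$ shows that $\lambda_r/\lambda_{r+1}$ grows polynomially in $M$.

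## 5 Discussion

We have identified the best exponent that reweighting can give LASE at every rank and in every latent dimension. As in the theory of SWR, errors are measured under the same weights that define the embedding. Our theorems do not address the error on a separately prescribed region, which is what their simulations report.

**Future work.**

- **Logarithmic factors.** For $d\ge3$ and ranks that are not complete, the bounds in Theorems 2 and 3 differ by a power of a logarithm. We have not determined the correct power.
- **Weights computed from the edges.** The truncation bound (6) in Appendix D holds for all weights, including those based on graph distance. The noise bound (5) uses admissibility.
- **Vanishing noise.** Theorems 1 and 2 allow $f(x,x)=1$. Theorem 3 does not, and its rate may change in that case.

## Appendix A. Background about semialgebraic sets and polynomials

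We use the following published results.

**F1** (van den Dries, 1998). Sets defined by first-order formulas in real polynomial inequalities are semialgebraic. A semialgebraic family of sets has finite VC dimension and a uniformly bounded number of connected components. If its members are non-empty, a point can be selected from each as a semialgebraic function of the parameter.

**F2** (Puiseux's theorem with parameters; Pawłucki, 1984). Let $\gamma:(0,1)\times(0,1)^d\to\mathbb R^k$ be bounded and semialgebraic. There are an integer $\sigma\ge1$ and a point $u_0\in(0,1)^d$ such that $\gamma(\tau^\sigma,u)$, defined for $\tau>0$, extends analytically to a neighbourhood of $(0,u_0)$.

**F3** (Greuel and Pfister, 2008, Chapters 5 and 7). Let $I$ be an ideal of complex polynomials, with zero set $V(I)$. Let $\operatorname{in}I$ be the ideal of its leading monomials in any monomial order. Then $\dim V(I)=\dim V(\operatorname{in}I)$.

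**F4** (Varchenko, 1976; Karpushkin, 1998; see Greenblatt, 2009, for this form). Let $G\ge0$ be a non-zero polynomial in two variables with $G(z)=0$. There are real-analytic coordinates centred at $z$ with the following property. Let $(\Delta,\Delta)$ be the point where the diagonal meets the boundary of the Newton polygon of $G$ in these coordinates. Put $\iota=1$ if this point is a vertex, and $\iota=0$ otherwise. Then there are a neighbourhood $U$ of $z$ and a constant $C$ such that

$$\mathrm{vol}\{x\in U:|G'(x)|\le s\}\le Cs^{1/\Delta}\log^\iota(1/s),\qquad 0<s<1/2,$$

for all polynomials $G'$ of a fixed bounded degree whose coefficients are close enough to those of $G$.

A *down-set* is a subset of $\mathbb N^d$ closed under decreasing coordinates. An element with $|\alpha|\ge D$ lies above a chain with degrees $0,1,\dots,D$. This gives an elementary fact:

**F5.** If a down-set has at most $D$ elements with $|\alpha|\le D$, then all its elements have $|\alpha|<D$.

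## Appendix B. Proofs and supporting results for Section 4.1

Fix a closed ball $B\supset\mathcal Z$, and let $K=\dim\mathcal P_D$. For an orthonormal basis $\mathbf p=(p_1,\dots,p_K)$ of $\mathcal P_D$ and thresholds $t_1\ge\dots\ge t_K\ge0$, define

$$S(\mathbf p,\mathbf t)=\{x\in B:|p_j(x)|\le t_j\text{ for all }j\}.$$

These sets form a semialgebraic family. Polynomials of unit norm are uniformly bounded on $B$, so we always take the $t_j$ below a fixed constant. If the set has positive volume, then all $t_j>0$.

### B.1 Comparing sublevel sets with boxes

For $S\subset\mathbb R^d$ and $\ell\in(0,\infty)^d$, we define recursively what it means for $S$ to *contain an $\ell$-stack*. If $d=1$, it means that $S$ contains an open interval of length $\ell_1$. If $d>1$, let $S^\lambda$ be the set of $y\in\mathbb R^{d-1}$ for which $\{s:(y,s)\in S\}$ contains an open interval of length $\lambda$. We then require $S^{\ell_d}$ to contain an $(\ell_1,\dots,\ell_{d-1})$-stack. This is a first-order condition, and for semialgebraic $S$ it implies $\mathrm{vol}\,S>0$.

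**Lemma 1.** *In a semialgebraic family of subsets of $[-R,R]^d$, every member of volume $v>0$ contains an $\ell$-stack with $\prod_i\ell_i\gtrsim v/\log^{d-1}(2+1/v)$. The constant depends only on the family.*

*Proof.* For $d=1$, use the bound on the number of components in F1. For $d>1$, the same bound applied to fibres gives

$$v\le C\int_0^{2R}\mathrm{vol}(S^\lambda)\,d\lambda.$$

For a small constant $c$, the range $\lambda\le cv$ contributes at most $v/2$ to the right side. Hence some $\lambda\le2R$ satisfies $\lambda\,\mathrm{vol}(S^\lambda)\gtrsim v/\log(2+1/v)$. In particular, $\log(2+1/\mathrm{vol}\,S^\lambda)\lesssim\log(2+1/v)$. Take $\ell_d=\lambda$ and apply induction to the semialgebraic family of all the sets $S^\lambda$. ∎

Order $\mathbb N^d$ by increasing $|\alpha|$, breaking ties lexicographically. For a polynomial $p\ne0$, let $\mathrm{low}_z(p)$ be the first exponent occurring in its expansion in powers of $x-z$. By Gaussian elimination, $\mathrm{low}_z$ takes exactly $k$ values on the non-zero elements of a $k$-dimensional space.

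**Lemma 2.** *Let $\gamma(\tau,u)\in\mathbb R^d$ be analytic near $(0,u_0)\in\mathbb R\times\mathbb R^d$, with $\gamma(0,\cdot)\equiv z$. Suppose that $\det\partial_u\gamma(\tau,u_0)$ vanishes to order $e<\infty$ at $\tau=0$. Let $P_1,\dots,P_J$ be polynomials in $x$ with coefficients analytic in $\tau$. Suppose that $P_j(0,\cdot)\neq0$ and that $\tau^{m_j}$ divides $P_j(\tau,\gamma(\tau,u))$. Then some $a\in\{1,2,\dots\}^d$ satisfies*

$$|a|\le e\qquad\text{and}\qquad a\cdot\mathrm{low}_z(P_j(0,\cdot))\ge m_j\quad\text{for all }j.$$

*Proof.* Translate so that $z=0$, and put $\alpha_j=\mathrm{low}_0(P_j(0,\cdot))$. Take an integer $m\ge\max(2,m_1,\dots,m_J)$, and let $\mathcal R=\mathbb C[\tau]/(\tau^m)$. Write points of $(\tau\mathcal R)^d$ as

$$x_i(\tau)=\sum_{s=1}^{m-1}x_{is}\tau^s.$$

For $s<m_j$, let $F_{js}$ and $G_{js}$ be the coefficients of $\tau^s$ in $P_j(\tau,x(\tau))$ and in $x(\tau)^{\alpha_j}$, respectively. They are polynomials in the $x_{is}$. Let $I$ be the ideal generated by the $F_{js}$, and $I_0$ the ideal generated by the $G_{js}$.

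*Step 1: $\dim V(I)\ge dm-e$.* The map $u(\tau)\mapsto\gamma(\tau,u(\tau))$ is holomorphic near the constant element $u_0\in\mathcal R^d$, and takes values in $V(I)$. Its derivative at $u_0$ is multiplication by the matrix $\partial_u\gamma(\tau,u_0)$. Over $\mathbb C[[\tau]]$, this matrix has Smith normal form $\mathrm{diag}(\tau^{e_i})$ with $\sum_ie_i=e$. The derivative therefore has complex rank $\sum_i(m-e_i)_+\ge dm-e$.

*Step 2: $\dim V(I_0)\ge\dim V(I)$.* Give $x_{is}$ the multidegree $(s,\mathbf e_i)\in\mathbb N\times\mathbb N^d$, where $\mathbf e_i$ is the $i$-th unit vector. Declare $(s,\alpha)$ larger than $(s',\alpha')$ if $s>s'$, or if $s=s'$ and $\alpha$ precedes $\alpha'$. Order monomials by multidegree, with lexicographic tie-breaking. This order is multiplicative. Every variable exceeds $1$ because $s\ge1$, so it is a monomial order.

A term $\tau^lx^\alpha$ of $P_j$ contributes to $F_{js}$ only monomials of multidegree $(s-l,\alpha)$. Hence, for a constant $c_j\neq0$,

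$$F_{js}=c_jG_{js}+\text{terms of multidegree smaller than }(s,\alpha_j).$$

The ideal $I_0$ is homogeneous for the multidegree. Any non-zero homogeneous element can be written as $\sum H_{js}G_{js}$, with the $H_{js}$ homogeneous of complementary multidegree. It has the same leading monomial as $\sum H_{js}F_{js}/c_j\in I$. Thus $\operatorname{in}I_0\subset\operatorname{in}I$, and F3 gives the claim.

*Step 3.* For $x\in(\tau\mathcal R)^d$, let $a_i\in\{1,\dots,m\}$ be the order of $x_i(\tau)$, with $a_i=m$ if $x_i=0$. Then $x\in V(I_0)$ exactly when $a\cdot\alpha_j\ge m_j$ for all $j$. The points with a given $a$ form a set of dimension $dm-|a|$. By Steps 1 and 2, one of these sets lies in $V(I_0)$ and has $|a|\le e$. ∎

**Lemma 3.** *Let $(\mathbf p,\mathbf t,\ell)$ depend semialgebraically on $\eta\in(0,1)$. Suppose that $S(\mathbf p,\mathbf t)$ contains an $\ell$-stack, and that $t_{D+1}\to0$ as $\eta\to0$. After a substitution $\eta=\tau^\sigma$, we have $\mathbf p\to\mathbf p^0$, $t_j\asymp\tau^{m_j}$ and $\prod_i\ell_i\asymp\tau^e$ as $\tau\to0$, with constants depending on the curve. Moreover, there are $z\in\mathbb R^d$ and $a\in\{1,2,\dots\}^d$ with $|a|\le e$ such that:*

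*1) $a\cdot\mathrm{low}_z(p)\ge m_j$ for every $j$ and every non-zero $p\in\mathrm{span}(p_j^0,\dots,p_K^0)$;*

*2) $N(a,m_{r+1})\le r$ for $1\le r\le D$.*

*Proof.* By F1, we can select the left endpoints $\xi_i$ of the intervals in the stack semialgebraically. Define recursively

$$\gamma_i(\eta,u)=\xi_i(\eta,\gamma_1,\dots,\gamma_{i-1})+\ell_i(\eta)u_i,\qquad u\in(0,1)^d.$$

Then $\gamma(\eta,u)\in S(\mathbf p,\mathbf t)$. By F2, the substitution $\eta=\tau^\sigma$ makes $(\gamma,\mathbf p,\mathbf t,\ell)$ analytic near some $(0,u_0)$. This gives the limit $\mathbf p^0$, which is an orthonormal basis, and the integers $e$ and $m_1\le\dots\le m_K$. The matrix $\partial_u\gamma$ is triangular, with determinant $\prod_i\ell_i$.

Every element of $\mathrm{span}(p^0_{D+1},\dots,p^0_K)$ vanishes at $\gamma(0,u)$. This space has codimension $D$, so for each $i$ it contains a non-zero polynomial in $x_i$ alone. Therefore $\gamma(0,\cdot)$ takes finitely many values, and equals a constant $z$ near $u_0$.

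For each $j$ and each value of $\mathrm{low}_z$ on $\mathrm{span}(p^0_j,\dots,p^0_K)$, choose a combination $\sum_{i\ge j}c_ip_i^0$ with that value. The polynomial $\sum_{i\ge j}c_ip_i(\tau,\cdot)$, evaluated at $\gamma(\tau,u)$, is analytic and $O(\tau^{m_j})$. It is therefore divisible by $\tau^{m_j}$. Applying Lemma 2 to this finite list proves 1).

By 1), at least $K-r$ exponents with $|\alpha|\le D$ satisfy $a\cdot\alpha\ge m_{r+1}$. Part 2) now follows from F5. ∎

**Proposition 2.** *If $v=\mathrm{vol}\,S(\mathbf p,\mathbf t)>0$, there is $h\in(0,1]^d$ such that*

$$\prod_ih_i\gtrsim\frac{v}{\log^{d-1}(2+1/v)}\qquad\text{and}\qquad b_{r+1}(h)\lesssim t_{r+1}\quad\text{for }1\le r\le D.$$

*Proof.* By Lemma 1, it suffices to find a constant $C$ with the following property. Whenever $S(\mathbf p,\mathbf t)$ contains an $\ell$-stack, some $h\in(0,1]^d$ satisfies

$$\prod_i\ell_i\le C\prod_ih_i,\qquad b_{r+1}(h)\le Ct_{r+1}\quad(1\le r\le D).\tag{3}$$

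By F5, these $b_{r+1}$ involve only exponents with $|\alpha|\le D$, so the condition is semialgebraic.

Suppose that no $C$ works. By F1, there is a semialgebraic curve of triples $(\mathbf p,\mathbf t,\ell)$ for which (3) has no solution with $C=1/\eta$. As $\eta\to0$, the bounded semialgebraic function $t_{D+1}$ has a limit. If the limit is positive, take $h=\mathbf 1$. Otherwise take $h=\tau^a$ from Lemma 3, for which $\prod_ih_i\ge\tau^e$ and $b_{r+1}(h)\le\tau^{m_{r+1}}$. In both cases (3) holds with a fixed $C$ for all small $\eta$, a contradiction. ∎

### B.2 From kernels to polynomials

**Lemma 4.** *Assume A3. Let $\nu$ be any probability measure on $\mathcal Z$, and let $\lambda_j$ be the eigenvalues of $\mathcal K=\int\phi\phi^\top d\nu$. The eigenvalues $s_1\ge\dots\ge s_K$ of the form $p\mapsto\int p^2d\nu$ on $\mathcal P_D$ satisfy $s_j\lesssim\lambda_j$. Moreover, some $S(\mathbf p,\mathbf t)$ with $t_j^2\lesssim\lambda_j$ has $\nu$-measure at least $1/2$.*

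*Proof.* Choose the map $p\mapsto v_p$ to be linear on $\mathcal P_D$. It is bounded and does not depend on $\nu$. Since $\int p^2d\nu\le(\min g)^{-2}\langle v_p,\mathcal Kv_p\rangle$, the min-max principle gives $s_j\lesssim\lambda_j$. Take $\mathbf p$ to be an eigenbasis of the form, and $t_j^2=2Ks_j$. Markov's inequality gives $\nu(|p_j|>t_j)\le1/(2K)$ for each $j$. ∎

**Lemma 5.** *Assume A1–A3.*

*1) Let $\Lambda$ be a down-set with at most $r$ elements. There is a subspace $E$ of dimension at most $r$ such that $\mathrm{dist}(\phi(x),E)\lesssim\sup_{\alpha\notin\Lambda}|x^\alpha|$ on $[-1,1]^d$.*

*2) Uniformly in $h$, we have $\lambda_{r+1}(w_{Q_h})\asymp T_r(w_{Q_h})\asymp b_{r+1}(h)^2$.*

*Proof.* By A2, $\phi$ is smooth near the cube (Steinwart and Christmann, 2008, Section 4.3). Take $E=\mathrm{span}\{\partial^\alpha\phi(0):\alpha\in\Lambda\}$ and expand $\phi$ to degree $r-1$. The remainder is $O(\max_i|x_i|^r)$, and $r\mathbf e_i\notin\Lambda$ by F5. This proves 1).

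The upper bounds in 2) follow from 1) and (1), with $\Lambda=\{\alpha:h^\alpha>b_{r+1}(h)\}$. For the lower bounds, rescale $Q_h$ to the cube. By A1 and equivalence of norms,

$$\int\Big(\sum_{|\alpha|\le r} c_\alpha x^\alpha\Big)^2d\mu_{w_{Q_h}}\gtrsim\sum_{|\alpha|\le r} c_\alpha^2h^{2\alpha}.$$

Thus $s_{r+1}\gtrsim b_{r+1}(h)^2$, and Lemma 4 applies. ∎

### B.3 Proof of Theorem 1

*Part 1).* Apply Lemma 4 to $\mu_w$. The resulting set $S$ satisfies $1/2\le\mu_w(S)\le(M\mu(S))^{1/2}$ by Cauchy–Schwarz, so $\mathrm{vol}\,S\gtrsim1/M$. Proposition 2 gives $h$ with $\prod_ih_i\gtrsim1/(M\log^{d-1}M)$ and $b_{r+1}(h)^2\lesssim\lambda_{r+1}(w)$. Take $Q=Q_h$ and use Lemma 5.

*Part 2).* Choose rationally independent numbers $0<a^0_1<\dots<a^0_d<2a_1^0$ with sum $1$. Let $\Lambda=\{\alpha:a^0\cdot\alpha<1\}$ and $r=\#\Lambda$, and suppose that $D\ge r$. The only solution of $a^0\cdot\alpha=1$ is $\alpha=\mathbf 1$. Hence there is $\varepsilon>0$ such that $\|a-a^0\|_\infty\le2d\varepsilon$ implies

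$$a_1<\dots<a_d<2a_1\qquad\text{and}\qquad\{\alpha:a\cdot\alpha<|a|\}=\Lambda.\tag{4}$$

For small $v$, let $H$ be the union of the boxes $Q_{v^a}$ with $|a|=1$ and $\|a-a^0\|_\infty\le\varepsilon$. At least a constant times $\log^{d-1}(1/v)$ of these boxes have $h_1,\dots,h_{d-1}$ equal to integer powers of $2$. Their corners $\prod_i(h_i/2,h_i)$ are disjoint, so $\mathrm{vol}\,H\gtrsim v\log^{d-1}(1/v)$. Thus $M=1/\mu(H)$ tends to infinity as $v\to0$, and $M\log^{d-1}M\lesssim1/v$.

Apply Lemma 5 to the down-sets $\Lambda$ and $\{0,\mathbf e_1,\dots,\mathbf e_{i-1}\}$. This gives

$$T_r(w_H)\lesssim v^2,\qquad T_i(w_H)\lesssim v^{2(a_i^0-\varepsilon)}\quad(1\le i\le d).$$

Suppose that $T_j(w_{Q_h})\lesssim\lambda_{j+1}(w_H)$ for all $j\le D$. We claim that $\prod_ih_i\lesssim v$, which gives $w^*_{Q_h}\gtrsim M\log^{d-1}M$.

The $b_j$ are symmetric in the coordinates, so we may write $h=v^a$ with $a_1\le\dots\le a_d$. If $|a|>1$ the claim is immediate, so suppose that $|a|\le1$. We have $h_i\le b_{i+1}(h)\lesssim v^{a_i^0-\varepsilon}$, so $a_i\ge a_i^0-2\varepsilon$ for small $v$. Together with $|a|\le1$, this gives $\|a-a^0\|_\infty\le2d\varepsilon$. By (4), $\prod_ih_i=b_{r+1}(h)\lesssim v$. ∎

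## Appendix C. Proofs and supporting results for Section 4.2

### C.1 The lattice point problem

Let $\psi_d$ vanish on $(-\infty,0]$, equal $\binom{d+k-1}{d}$ at each integer $k\ge1$, and be linear between consecutive integers. It is convex, and strictly increasing on $[0,\infty)$.

**Lemma 6.** *For $a\in(0,\infty)^d$ with mean $\bar a$, we have $N(a,x)\ge\psi_d(x/\bar a)$. If $a\ge0$, $|a|\le d$ and $N(a,k)\le r_k$, then $a=\mathbf 1$.*

*Proof.* Normalise so that $\bar a=1$. The inequality is immediate for $x\le1$. For $x>1$ we use induction on $d$ and, for fixed $d$, on $\lceil x\rceil$. Sort the exponents by their support $J$, and subtract $1$ from each non-zero coordinate. This gives

$$\begin{aligned}N(a,x)&=1+\sum_{J\neq\emptyset}N\big(a_J,\,x-\#J\,\bar a_J\big)\\&\ge1+\sum_{J\ne\emptyset}\psi_{\#J}\big(x/\bar a_J-\#J\big)\ \ge\ 1+\sum_{s=1}^d\binom ds\psi_s(x-s).\end{aligned}$$

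The last step is Jensen's inequality: $y\mapsto\psi_s(x/y-s)$ is convex, and $\bar a_J$ averages to $1$ over the sets of size $s$. At an integer $k\ge1$, the right side equals $\sum_{s\ge0}\binom ds\binom{k-1}s=\psi_d(k)$. By linear interpolation, it equals $\psi_d(x)$ for all $x\ge1$.

For the second claim, a zero coordinate would make $N$ infinite, and $\bar a<1$ would give $N(a,k)>r_k$. So $\bar a=1$, and the displayed chain, which is valid for all $x\ge1$, is tight at $x=k$. The singletons contribute at least $\sum_i(k/a_i-1)$ to its middle sum. This exceeds $d(k-1)$ unless $a=\mathbf 1$. ∎

**Proof of Proposition 1.**

*Part 1).* Suppose that $N(a,1)\le r$, and let $n_i$ count the positive multiples of $a_i$ below $1$. Then $\sum_in_i\le r-1$ and $a_i\ge1/(n_i+1)\ge1-n_i/2$. Hence $|a|\ge d-(r-1)/2$. Equality is attained when $r-1$ coordinates equal $1/2$ and the rest equal $1$.

*Part 2).* This follows from Lemma 6 and $N(\mathbf 1,k)=r_k$.

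*Part 3).* We have $N((1,1),k-1)=\binom k2$. For $q\ge1$, we also have $N((q,q+1),kq)\le r$. Indeed, a counted exponent has $|\alpha|\le k-1$, and has $\alpha_2<q$ if $|\alpha|=k-1$. This proves the lower bound on $\kappa$.

For the upper bound, let $a=(1-\zeta,1+\zeta)$ with $0\le\zeta<1$, and suppose that $N(a,x)\le r$ with $x>k-1$. By Lemma 6, $x=k-\theta$ with $0<\theta<1$. Put $j=k-q$. The required inequality $x/2\le kq/(2q+1)$ is equivalent to

$$k(2\theta-1)\ge\theta(2j-1).$$

Sort the exponents by $l=\min(\alpha_1,\alpha_2)$, and put $s=k-2l\ge1$. Then

$$N(a,x)=\sum_s(u_s+v_s-1),\qquad u_s=\Big\lceil\frac{s-\theta}{1-\zeta}\Big\rceil,\quad v_s=\Big\lceil\frac{s-\theta}{1+\zeta}\Big\rceil.$$

Here $u_s+v_s\ge2(s-\theta)>2s-2$, while $\sum_s(2s-1)=\binom{k+1}2=r+j$. So at least $j$ values of $s$ have $u_s+v_s=2s-1$.

For each such $s$, write $u_s=s+c$ and $v_s=s-1-c$, with an integer $c\ge0$. Since $u_s>v_s$, we have $\zeta>0$. With $y=1/\zeta$, the definitions of $u_s$ and $v_s$ give

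$$y(c+1-\theta)+c+1\le s\le y(c+\theta)-c.$$

Let $j_c$ be the number of these $s$ that have a given $c$. They are spaced at least $2$ apart, so whenever $j_c\ge1$,

$$Y:=y(2\theta-1)\ge2j_c+2c-1.$$

In particular, $\theta>1/2$. Now let $c$ be the largest value that occurs. Then $k\ge y(c+1-\theta)+c+2j_c-1$, and therefore

$$\begin{aligned}k(2\theta-1)&\ge cY+(1-\theta)(2j_c+2c-1)+(2\theta-1)(c+2j_c-1)\\&=c(Y+1)+\theta(2j_c-1)\\&\ge\sum_{c'<c}2j_{c'}+\theta(2j_c-1)\ \ge\ \theta(2j-1).\qquad∎\end{aligned}$$

### C.2 Sublevel sets at a single rank

Take $D=r$, and put $S_r(\mathbf p,t)=\{x\in B:|p_j(x)|\le t\text{ for all }j>r\}$. This is a set $S(\mathbf p,\mathbf t)$ whose first $r$ constraints are vacuous.

**Proposition 3.** *If $v=\mathrm{vol}\,S_r(\mathbf p,t)>0$, then $t\gtrsim\big(v/\log^\beta(2+1/v)\big)^\kappa$.*

*Proof.* For $\beta=d-1$, combine Proposition 2 with (2). In the two remaining cases we must show that $v\lesssim t^{1/\kappa}$.

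**Case 1: $r=r_k$.** Let $\mathcal V_z\subset\mathcal P_r$ consist of the polynomials that vanish to order at least $k$ at $z$. It has codimension $r$. We first prove the following claim, for any fixed ball $B$.

*Claim.* If $\mathbf p^n\to\mathbf p^0$, $0<t_n\to0$ and $\mathrm{vol}\,S_r(\mathbf p^n,t_n)\ge t_n^{d/k}$, then $\mathrm{span}(p_j^0:j>r)=\mathcal V_z$ for some $z$.

The condition $N(a,k)\le r$ is closed in $a$. By Lemma 6 and compactness, there is a rational $\varepsilon>0$ such that $N(a,k)\le r$ and $|a|\le d+k\varepsilon$ together imply $(k-1)\max_ia_i<k$.

By Lemma 1, for large $n$ the set $S_r(\mathbf p^n,t_n)$ contains an $\ell$-stack with $\prod_i\ell_i\ge t_n^{d/k+\varepsilon}$. By F1, there is then a semialgebraic curve of triples $(\mathbf p,t,\ell)$ with the same property, along which $\mathbf p\to\mathbf p^0$ and $t\to0$. Apply Lemma 3, and multiply the resulting $a$ by $k/m_{r+1}$. We obtain $|a|\le d+k\varepsilon$ and $N(a,k)\le r$, and also $a\cdot\mathrm{low}_z(p)\ge k$ for every non-zero $p$ in the span. By the choice of $\varepsilon$, this forces $|\mathrm{low}_z(p)|\ge k$. The span therefore lies in $\mathcal V_z$, and their dimensions agree. This proves the claim.

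Now suppose that sets $S_n=S_r(\mathbf p^n,t_n)$ satisfy $\mathrm{vol}\,S_n/t_n^{d/k}\to\infty$. Then $t_n\to0$. Along a subsequence, the claim shows that $V_n=\mathrm{span}(p_j^n:j>r)$ converges to some $\mathcal V_z$, which is complementary to $\mathcal P_{k-1}$.

Choose $z_n\in S_n$. For large $n$ and each $|\alpha|=k$, the space $V_n$ contains a polynomial

$$(x-z_n)^\alpha+\sum_{|\alpha'|<k}c_{\alpha\alpha'}(x-z_n)^{\alpha'}$$

with coefficients bounded uniformly in $n$. This polynomial is $O(t_n)$ on $S_n$. Rescale by setting

$$\rho_n=\max\Big\{t_n^{1/k},\ \max_{\alpha,\alpha'}|c_{\alpha\alpha'}|^{1/(k-|\alpha'|)}\Big\},\qquad S_n'=\frac{S_n-z_n}{\rho_n},\qquad t_n'=\frac{t_n}{\rho_n^k}\le1.$$

We obtain polynomials $q_\alpha(y)=y^\alpha+\sum_{|\alpha'|<k} c'_{\alpha\alpha'}y^{\alpha'}$, with all $|c'_{\alpha\alpha'}|\le1$, which are $O(t_n')$ on $S_n'$.

The choices $\alpha=k\mathbf e_i$ show that the sets $S_n'$ lie in a fixed ball. The ratio $\mathrm{vol}\,S_n'/(t_n')^{d/k}$ is unchanged by the rescaling, so $t_n'\to0$. It follows that $\max|c'_{\alpha\alpha'}|=1$ for large $n$. Also $q_\alpha(0)\to0$, because $0\in S'_n$.

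For each exponent $\omega$ with $k\le|\omega|\le r$, fix $\alpha\le\omega$ with $|\alpha|=k$, and form $y^{\omega-\alpha}q_\alpha$. Together with the monomials of degree below $k$, these polynomials form a unitriangular basis of $\mathcal P_r$ with bounded entries. Their span $V_n'$ therefore has codimension $r$, and its elements of unit norm are $O(t_n')$ on $S_n'$.

By the claim, $V_n'\to\mathcal V_{z'}$ along a further subsequence, so $q_\alpha\to(y-z')^\alpha$. Since $q_\alpha(0)\to0$ for every $\alpha$, we have $z'=0$. Then all $c'_{\alpha\alpha'}\to0$, which contradicts $\max|c'_{\alpha\alpha'}|=1$.

**Case 2: $d=2$ and $r$ is not exceptional.** By compactness, it suffices to prove the bound for small $t$, for $\mathbf p$ near a fixed $\mathbf p^0$, and within a neighbourhood of a fixed $z\in B$. Put $G=\sum_{j>r}(p_j^0)^2$. If $G(z)>0$, the set is locally empty. Otherwise F4, applied to $G'=\sum_{j>r}p_j^2$, bounds its local volume by $Ct^{2/\Delta}\log^\iota(1/t)$.

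Let $a\cdot\alpha=\Delta$, with $a\ge0$ and $|a|=1$, be a supporting line of the Newton polygon at $(\Delta,\Delta)$. The parts of lowest $a$-degree in a sum of real squares cannot cancel. So, in the coordinates of F4, no $p_j^0$ with $j>r$ has a term with $a\cdot\alpha<\Delta/2$.

Taking Taylor coefficients of degree at most $r$ in these coordinates is a linear bijection on $\mathcal P_r$. Hence at most $r$ exponents with $|\alpha|\le r$ satisfy $a\cdot\alpha<\Delta/2$. By F5, $N(a,\Delta/2)\le r$, and so $\Delta\le2\kappa$.

The required bound follows unless $\Delta=2\kappa$ and $(\Delta,\Delta)$ is a vertex. In that event, choose a supporting line of irrational slope. The unique monomial of $G$ of lowest $a$-degree is then a square, so $\kappa$ is an integer $j\ge1$. Exactly half of the points of $\{0,\dots,2j\}^2\setminus\{(j,j)\}$ satisfy $a\cdot\alpha<j$, so $r\ge2j(j+1)$. By Proposition 1, $r>2j(j+1)$ would imply $\kappa>j$. Hence $r$ is exceptional, a contradiction. ∎

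### C.3 Proof of Theorem 2

*Part 1).* As in Appendix B.3, Lemma 4 gives a set $S_r(\mathbf p,t)$ of volume $\gtrsim1/M$ with $t^2\lesssim\lambda_{r+1}(w)$. Apply Proposition 3.

*Part 2).* Take a minimiser in (2) with $v=C/M$, for a large constant $C$, and apply Lemma 5.

*Part 3).* Let $r=2j(j+1)$, so that $\kappa=j$. Put

$$H=\bigcup_{j/(2j+1)\le s\le1/2}Q_{(v^s,\,v^{1-s})},\qquad\Lambda=\{|\alpha|<2j\}\cup\{|\alpha|=2j,\ \alpha_1>j\}.$$

The down-set $\Lambda$ has $r$ elements. If $\alpha\notin\Lambda$, then either $|\alpha|\ge2j+1$, or $|\alpha|=2j$ and $\alpha_1\le\alpha_2$. In both cases $s\alpha_1+(1-s)\alpha_2\ge j$, so $|x^\alpha|\le v^j$ on $H$. Lemma 5 gives $T_r(w_H)\lesssim v^{2j}$. Counting disjoint corners as in Appendix B.3 gives $\mathrm{vol}\,H\gtrsim v\log(1/v)$. Take $v=C/(M\log M)$. ∎

## Appendix D. Proof of Theorem 3

Restrict to the nodes of positive weight, and put $\mathbf\Pi=\mathrm{diag}(\pi_i)$. Write

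$$\tilde{\mathbf A}=\mathbf\Pi^{1/2}\mathbf A\mathbf\Pi^{1/2},\qquad\tilde{\mathbf P}=\mathbf\Pi^{1/2}\mathbf P\mathbf\Pi^{1/2},\qquad\tilde{\mathbf E}=\tilde{\mathbf A}-\tilde{\mathbf P}.$$

Each has Frobenius norm at most $1$. Let $\hat{\mathbf M}$ have entries $\sqrt{\pi_i\pi_j}\langle\hat X_i,\hat X_j\rangle$. It is a nearest positive semi-definite matrix of rank at most $r$ to $\tilde{\mathbf A}$ in Frobenius norm, and $L=\|\hat{\mathbf M}-\tilde{\mathbf P}\|_F\le2$. Put $n_{\rm eff}=1/\sum_i\pi_i^2$.

**Lower bound from noise.** By A4, $\tilde{\mathbf P}$ has a positive unit eigenvector $u$ for its top eigenvalue $\lambda_1$. The eigenvalue equation shows that the ratios $u_i/\sqrt{\pi_i}$ differ by a factor of at most $1/\delta$. Their $\pi$-weighted mean square is $1$, so they lie in $[\delta,1/\delta]$.

It follows that $\tilde{\mathbf P}-\delta^3uu^\top$ has non-negative entries. It has the positive eigenvector $u$, so its spectral radius is $\lambda_1-\delta^3$. The top eigengap of $\tilde{\mathbf P}$ is therefore at least $\delta^3$, whatever the weights.

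Let $\hat u$ be the top eigenvector of $\tilde{\mathbf A}$ used by LASE. Its eigenvalue is non-negative because $\operatorname{tr}\tilde{\mathbf A}=0$. So $\hat u$ is a top eigenvector of $\hat{\mathbf M}$, and $\hat{\mathbf M}\hat u=\tilde{\mathbf A}\hat u$. Hence $\|\tilde{\mathbf E}\hat u\|\le L$.

The Davis–Kahan theorem, in the form of Yu, Wang and Samworth (2015), bounds the distance between top eigenvectors by $2^{3/2}$ times the norm of the perturbation divided by the unperturbed gap. Applied to $\tilde{\mathbf P}$ and $\hat{\mathbf M}$, it gives $\|\hat u-u\|\le2^{3/2}L/\delta^3$ for a suitable sign of $\hat u$. Since $\|\tilde{\mathbf E}\|\le1$, we conclude that $\|\tilde{\mathbf E}u\|\lesssim L$.

Condition on the latent positions and the weights, which determine $u$. The off-diagonal entries in each row of $\mathbf A-\mathbf P$ are then independent and centred. Every entry, including the deterministic diagonal one, has second moment at least $\delta^2$. Therefore

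$$\mathbb E[L^2\mid Z,w]\gtrsim\mathbb E\big[\|\tilde{\mathbf E}u\|^2\mid Z,w\big]\ge\delta^2\sum_{i,j}\pi_i\pi_ju_j^2\ge\frac{\delta^4}{n_{\rm eff}}.\tag{5}$$

**Lower bound from truncation.** By F1, the sets $S_r(\mathbf p,t)$ form a VC class. The relative VC inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) gives an event of probability at least $1/2$, depending only on the $Z_i$, on which every such set satisfies

$$\#\{i:Z_i\in S\}\le2n\mu(S)+C_0\log n.$$

Apply Lemma 4 to $\nu=\sum_i\pi_i\delta_{Z_i}$, whose operator $\mathcal K$ has the same non-zero eigenvalues as $\tilde{\mathbf P}$. We obtain $S=S_r(\mathbf p,t)$ with $\nu(S)\ge1/2$ and $t^2\lesssim\lambda_{r+1}(\tilde{\mathbf P})\le L$. By Cauchy–Schwarz, $S$ contains at least $n_{\rm eff}/4$ of the $Z_i$.

On the event above, if $n_{\rm eff}\ge8C_0\log n$, then $\mu(S)\ge n_{\rm eff}/(16n)$. Proposition 3 then gives

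$$L\gtrsim\Big(\frac{n_{\rm eff}}{n\log^\beta n}\Big)^{2\kappa}.\tag{6}$$

Use (5) when $n_{\rm eff}\le(n\log^\beta n)^{4\kappa/(4\kappa+1)}$, and (6) otherwise. For large $n$, this gives $\mathbb E[L^2\mid Z,w]\gtrsim(n\log^\beta n)^{-4\kappa/(4\kappa+1)}$ on the event. Taking expectations proves the lower bound.

**Upper bound.** Give weight $1$ to the nodes in the set $S$ constructed for part 2) or 3) of Theorem 2, and weight $0$ to the rest. If $S$ contains no node, use uniform weights. We have $\mu(S)\ge1/M$. By Lemma 5, $\mathrm{dist}(\phi(x),E)^2\lesssim T$ for all $x\in S$, where $\dim E\le r$ and $T$ is $M^{-2\kappa}$ or $(M\log M)^{-2\kappa}$, respectively.

Let $\mathbf R$ be the Gram matrix of the projections of the vectors $\sqrt{\pi_i}\,\phi(Z_i)$ onto $E$. Then $\tilde{\mathbf P}-\mathbf R$ is positive semi-definite with trace $\lesssim T$. The optimality of $\hat{\mathbf M}$ gives

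$$\|\hat{\mathbf M}-\mathbf R\|_F^2\le2\langle\tilde{\mathbf A}-\mathbf R,\hat{\mathbf M}-\mathbf R\rangle\le2\sqrt{2r}\,\|\tilde{\mathbf A}-\mathbf R\|\,\|\hat{\mathbf M}-\mathbf R\|_F.$$

Hence $L\lesssim\|\tilde{\mathbf E}\|+T$.

A symmetric $m\times m$ matrix with zero diagonal and independent, centred, bounded entries above it has expected squared norm $O(m)$ (Vershynin, 2018, Corollary 4.4.8). The diagonal of $\mathbf A-\mathbf P$ has norm at most $1$. So if $S$ contains $m\ge1$ nodes, then $\mathbb E[\|\tilde{\mathbf E}\|^2\mid Z]\lesssim1/m$.

By Chebyshev's inequality, $m\ge n/(2M)$ except with probability at most $4M/n$. Since $L\le2$ always, we obtain

$$\mathbb E[L^2]\lesssim M/n+T^2.$$

For the box, take $M=n^{1/(4\kappa+1)}$. At an exceptional rank, take $M=n(n\log n)^{-4\kappa/(4\kappa+1)}$. These choices give the stated rates. ∎
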